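# When Is Individual Testing Optimal? Cutoffs for Adaptive Group Testing with Imperfect Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Ungar proved in 1960 that, with a perfect test, individual testing is optimal among all adaptive group testing schemes exactly when the prevalence rate is at least $(3-\sqrt5)/2$. We study the same question for imperfect tests, assuming independent errors and independent subjects with a common prevalence rate. For perfect sensitivity and arbitrary specificity, we give a closed-form necessary and sufficient condition for individual testing to minimize the expected cost of tests and misclassifications over all adaptive schemes. It applies to every population of at least two subjects, whenever testing an individual is worthwhile. For arbitrary sensitivity and specificity, we obtain a threshold in $[(3-\sqrt5)/2,\,1/2)$, determined by a cubic equation, at or above which no scheme matches the accuracy of a single individual test with fewer than one test per subject. The threshold is exact when sensitivity is perfect and is an upper bound otherwise. We also show that, as a common misclassification cost grows, the cutoff takes one of only three values: $(3-\sqrt5)/2$, $1/2$, or $1$.

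**Keywords:** Group testing; imperfect tests; cutoff point; adaptive schemes; screening

## 1 Introduction and Motivation

In group testing, specimens from several subjects are combined and examined with one test. Since Dorfman [4], this idea has been used to reduce the cost of screening. Before choosing a group size, however, a laboratory must decide whether to group specimens at all.

For perfect tests, Ungar [12] settled this question. Some scheme classifies all subjects with fewer than one expected test per subject if and only if the prevalence rate is below $(3-\sqrt5)/2\approx0.382$. His theorem covers every adaptive scheme, with any number of stages and any overlap among groups. Yao and Hwang [13] extended it to subjects with unequal risks, again for perfect tests.

For tests with imperfect sensitivity $Se$ or specificity $Sp$, much of the literature evaluates particular families of schemes, e.g., [6, 8]. Our starting point is the work of Aprahamian, Bish, and Bish [2], who compare Dorfman testing with individual testing and find a dichotomy. If $Se=1$, Dorfman testing saves tests only below an explicit prevalence threshold [2, Corollary 4]. If $Se<1$, it saves tests at every prevalence rate [2, Lemma 3]. This comparison counts tests alone, and Dorfman testing lowers the overall sensitivity to $Se^2$. Malinovsky, Albert, and Roy [9] have cautioned against judging schemes by the number of tests when errors are possible. The dichotomy therefore raises a basic question: *once accuracy is accounted for, when can any form of group testing improve on individual testing?*

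The closest results that cover all adaptive schemes are asymptotic. Scarlett [11] gives lower bounds for noisy adaptive testing. Hintze, Krieg, Scheftelowitsch, and Zhu [7] determine, at constant prevalence, the leading constant in the order $N\ln N$ tests needed to classify all $N$ subjects correctly with high probability. To our knowledge, no exact counterpart of Ungar's theorem is known for an imperfect test at a fixed level of accuracy. The difficulty is that retesting no longer reveals a subject's status with certainty, so the dependence created by overlapping groups persists and can spread through the population.

Our main contribution is such a counterpart for $Se=1$ and arbitrary $Sp$. Whenever testing an individual is worthwhile, a single inequality decides whether individual testing minimizes the expected total cost, and if it fails, a scheme on two subjects already does better (Theorem 1). This result also has consequences for tests with both kinds of error. For every $(Se,Sp)$, it yields a threshold below $1/2$ at or above which no scheme saves tests at the accuracy of a single individual test (Theorem 3). The threshold is exact for $Se=1$. It is also asymptotically exact, for large populations, as the two error rates vanish at comparable speed (Theorem 4). Finally, the dichotomy of [2] reappears, with different thresholds, when misclassification is very costly (Theorem 2). We do not determine the exact equal-accuracy cutoff for a fixed $Se<1$.

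Section 2 gives the model. Sections 3 and 4 treat cost minimization and comparison at equal accuracy, Section 5 gives numerical values, and Section 6 concludes. The proofs appear in the supplement that follows the references.

## 2 The Notation, Assumptions, and the Decision Problems

There are $N\ge2$ subjects, each independently positive with probability $p\in(0,1)$. Let $q=1-p$ and $r=p/q$. Any nonempty group can be tested. Given the true statuses and all earlier outcomes, the outcome is positive with probability $Se$ if the group contains a positive subject, and with probability $1-Sp$ otherwise. We assume $Se+Sp>1$, and define

$$\beta\equiv\frac{1-Sp}{Se}\in[0,1),\qquad \sigma\equiv1-\beta .$$

Thus $\beta$ is the reciprocal of the positive likelihood ratio. We use the convention $0^0=1$.

A *scheme* selects groups one at a time, eventually stops, and classifies every subject. Its decisions may depend on the parameters, on earlier outcomes, and on independent randomization. Let $T$, $FP$, and $FN$ be its total numbers of tests, false positive classifications, and false negative classifications. The only restriction is $\mathbb E[T]<\infty$. An *individual scheme* tests only single subjects, possibly repeatedly.

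We study two problems. In the *cost minimization problem*, weights $w_{FP},w_{FN}>0$ are given, and the goal is to minimize the expectation of

$$C\equiv T+w_{FP}\,FP+w_{FN}\,FN .$$

In the *equal accuracy problem*, the benchmark is one test per subject. We say that a scheme *outperforms individual testing* if

$$\mathbb E[T]<N,\qquad \mathbb E[FN]\le Np(1-Se),\qquad \mathbb E[FP]\le Nq(1-Sp). \tag{1}$$

## 3 The Cost Minimization Problem

First suppose that $Se=1$. A subject is *cleared* once it has been in a group with a negative outcome. Cleared subjects are truly negative. The following schemes classify cleared subjects as negative and all others as positive.

- **Scheme $I_m$.** Test each subject alone until it is cleared or has been tested $m$ times.
- **Scheme $A_m$** (two subjects). Test the pair. If the outcome is positive, apply $I_{m-1}$.
- **Scheme $B_m$** (two subjects). Proceed as in $A_m$. If neither subject is cleared, test the first once more. If that outcome is positive, test the second once more.

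For a perfect test, $B_1$ is Ungar's scheme [12]. Define

$$\Delta_k\equiv1-\frac{(\sigma w_{FP}-1)\beta^k}{r},\qquad k\ge0 .$$

Passing from $I_k$ to $I_{k+1}$ changes the expected cost per subject by $p+q\beta^k-q\beta^k\sigma w_{FP}=p\Delta_k$.

**Assumption 1.** There is an integer $m\ge1$ such that $\Delta_{m-1}\le0\le\Delta_m$ and

$$v\equiv q\,w_{FP}+p\sum_{k<m}\Delta_k\le p\,w_{FN}.$$

The assumption says that testing an individual is no worse than classifying it without a test. Under it, $I_m$ is an optimal individual scheme, with expected cost $Nv$ (see Lemma 2 in the supplement).

**Theorem 1.** *Let $Se=1$ and let Assumption 1 hold. For every $N\ge2$, scheme $I_m$ minimizes $\mathbb E[C]$ over all schemes if and only if*

$$1-r^2\le\min\left\{-2r^2\Delta_{m-1},\ \ \beta^{m-1}(1+\beta)\,r\,\Delta_m\right\}. \tag{2}$$

*If (2) fails, replacing $I_m$ by $A_m$ or by $B_m$ on one pair strictly reduces the expected cost.*

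Thus, if these two schemes for a pair do not improve on individual testing, neither does any array, hierarchy, or other adaptive design. Condition (2) always holds when $p\ge1/2$.

**Remark 1.** For $Sp=1$ and large weights, (2) becomes $1-r^2\le r$, that is, $p\ge(3-\sqrt5)/2$. This is Ungar's theorem.

We next allow any sensitivity and let misclassification become very costly.

**Theorem 2.** *Fix $Se$, $Sp$, $p$, and $N\ge2$, and let $w_{FP}=w_{FN}=\lambda$. For all sufficiently large $\lambda$, an individual scheme is optimal among all schemes if and only if $p\ge p_\infty$, where*

$$p_\infty=\begin{cases}(3-\sqrt5)/2,& Se=Sp=1,\\ 1/2,& Se=1,\ Sp<1,\\ 1,& Se<1.\end{cases}$$

The jump to $1/2$ occurs for any positive false positive rate. Each positive subject then needs many confirmations, and a group test in which it is the only positive member counts as one of them. A test of a pair therefore saves a test if both subjects are negative, and wastes one only if both are positive.

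In the third case, negative subjects also need many confirmations, and they can share them. This mechanism is already present in the large-population results of [7]. We include a short proof for fixed $N$ to complete the classification.

## 4 The Equal Accuracy Problem

Define

$$F(r,\beta)\equiv2r^3+(2+\beta-\beta^2)r^2-2r-\beta(1+\beta). \tag{3}$$

By Descartes' rule of signs, $F(\cdot,\beta)$ has a unique positive root $r_\beta$, at which it changes from negative to positive. Let

$$p^*(\beta)\equiv\frac{r_\beta}{1+r_\beta}.$$

We have $F(1,\beta)=2(1-\beta^2)$, and $\partial F/\partial\beta<0$ for $0<r<1$. Hence $p^*$ is continuous and increasing, with $p^*(0)=(3-\sqrt5)/2$ and $p^*(\beta)\uparrow1/2$ as $\beta\uparrow1$.

**Theorem 3.** *Let $N\ge2$.*

*(i) For any $Se$ and $Sp$, if $p\ge p^*(\beta)$, then no scheme outperforms individual testing.*

*(ii) If $Se=1$ and $p<p^*(\beta)$, then a random choice between $A_1$ and $B_1$, applied to disjoint pairs, outperforms individual testing.*

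By part (ii), $p^*(\beta)$ is the best possible bound that depends only on the positive likelihood ratio.

**Remark 2.** At or above $p^*(\beta)$, the savings in [2, Lemma 3] necessarily come with a loss of accuracy, and no redesign of the scheme can avoid this.

Dilution and uncertainty in the prevalence rate are both concerns of [2]. The theorem extends to them as follows.

**Corollary 1.**

*(i) Theorem 3(i) remains true if groups of size $n\ge2$ have specificity $Sp$ and a sensitivity $Se(n)\in[1-Sp,\,Se]$ that depends only on $n$.*

*(ii) Let $Se=1$ and $0<p_1\le p_2<1$. A single scheme outperforms individual testing at every $p\in[p_1,p_2]$ if and only if $p_2<p^*(\beta)$.*

When $Se<1$, we can identify the limiting cutoff for nearly perfect tests. It depends on how the errors vanish.

**Theorem 4.** *Fix $p$ and $L\ge1$. There are $\varepsilon>0$ and $N_0$ such that the following hold whenever $1-\varepsilon\le Se<1$ and $N\ge N_0$.*

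*(i) Suppose $(1-Se)/L\le1-Sp\le L(1-Se)$ and $p\ne(3-\sqrt5)/2$. Some scheme outperforms individual testing if and only if $p<(3-\sqrt5)/2$.*

*(ii) Suppose $Sp=1$. Some scheme outperforms individual testing if and only if $p<1-3^{-1/3}\approx0.307$. The "only if" part holds for all $Se<1$ and all $N$.*

The constant in part (ii) is the classical cutoff for Dorfman testing with a perfect test [10]. It arises here because a scheme with no false positives cannot identify a positive subject by elimination when negative outcomes may be wrong.

## 5 Numerical Illustration

Table 1 compares, for $Se=1$, the exact cutoff $p^*$ with the threshold $\underline p=1-e^{-Sp/e}$ of [2], below which Dorfman testing with a real-valued group size saves tests. The two move in opposite directions as the specificity falls.

**Table 1:** Thresholds for $Se=1$

| $Sp$ | 1.00 | 0.95 | 0.90 | 0.80 | 0.70 | 0.50 |
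|---|---|---|---|---|---|---|
| Dorfman testing, $\underline p$ | 0.308 | 0.295 | 0.282 | 0.255 | 0.227 | 0.168 |
| All schemes, $p^*$ | 0.382 | 0.386 | 0.391 | 0.402 | 0.414 | 0.438 |

For example, take $Sp=0.7$ and $p=0.4$, which is above Ungar's cutoff. Using $A_1$ with probability about $0.226$, and $B_1$ otherwise, matches the accuracy of individual testing with about $1.969$ tests per pair.

For $Se=Sp=0.95$, the values used in the case study of [2], we have $\beta=1/19$. Theorem 3 then rules out any saving at equal accuracy for $p\ge0.387$.

## 6 Conclusions

For tests with perfect sensitivity, we have characterized when individual testing, if worthwhile, is optimal among all adaptive schemes. For general tests, this gives an explicit prevalence rate beyond which grouping cannot save tests at equal accuracy.

The main remaining problem is the exact equal-accuracy cutoff for a fixed $Se<1$. Theorem 4(ii) shows that it is not determined by the positive likelihood ratio alone. Our analysis also assumes that repeated tests err independently, and errors that persist within a specimen would require a different model.

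---

# Supplement

## A Mathematical Proofs

### A.1 Supporting lemmas

In Sections A.1 and A.2, $Se=1$. Call a scheme *reduced* if it is deterministic, uses a bounded number of tests, never tests a cleared subject, and classifies cleared subjects as negative.

A lower bound on $\mathbb E[C]$ for reduced schemes holds for all schemes. Indeed, deleting cleared subjects from a group does not change the law of its outcome, and a test of an emptied group can be replaced by a coin toss. Classifying cleared subjects as negative cannot increase the cost. Stopping after $n$ tests increases the expected cost by at most $N\max\{w_{FP},w_{FN}\}\,\mathbb P(T>n)$, which tends to zero. Finally, we can condition on the randomization.

Let $X$ be the set of positive subjects. Test $t$ has group $S_t$ and *positive set* $D_t=S_t\cap X$. For $i\in X$, let $n_i(t)$ be the number of tests before $t$ with positive set $\{i\}$, and let $n_i$ be the total number of such tests. A *history* $h$ is an initial sequence of outcomes. It determines the groups tested so far and the next action.

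Comparing status sets that differ in one subject, through the tests in which no other member is positive, is a standard device [1, 7, 11]. We use it in the following form.

**Lemma 1 (Supporting Lemma).** *Let $A\subseteq x$ be sets of subjects, with no member of $A$ cleared in $h$. Let $K$ be the number of tests in $h$ whose positive set under $x$ is a nonempty subset of $A$. Then*

$$\mathbb P(X=x\setminus A,\ h)=\mathbb P(X=x,\ h)\,\beta^K/r^{|A|}.$$

*Proof.* The prior probabilities have ratio $r^{-|A|}$. Only the $K$ indicated tests have different outcome laws under the two sets. Each has a positive outcome in $h$, because no member of $A$ is cleared. That outcome has probability $1$ under $x$ and $\beta$ under $x\setminus A$. ∎

Call test $t$ *relevant* to $i\in S_t$ if $D_t\subseteq\{i\}$. Let $e_t$ be the number of subjects to which it is relevant. Thus $e_t$ equals $|S_t|$, $1$, or $0$ according as $|D_t|$ is $0$, $1$, or at least $2$.

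Under Assumption 1, the sequence $\Delta_k$ is nondecreasing, is at most $1$, and satisfies $\Delta_{k+1}=\sigma+\beta\Delta_k$. For $i\in X$, define

$$\ell_i\equiv\begin{cases}\sum_{k<n_i}\Delta_k-\sum_{k<m}\Delta_k,&\text{if $i$ is classified positive},\\[2pt] \sum_{k<n_i}(1+\beta^k/r)+w_{FN}-v/p,&\text{if $i$ is classified negative}.\end{cases}$$

Assumption 1 gives $\ell_i\ge0$ in both cases.

**Lemma 2 (Supporting Lemma).** *Under Assumption 1, every reduced scheme satisfies*

$$\mathbb E[C]-Nv=\mathbb E\Big[\sum_{i\in X}\ell_i+\sum_t(1-e_t)\Big]. \tag{4}$$

*In particular, $I_m$ is an optimal individual scheme.*

*Proof.* Charge each subject for its relevant tests and for its misclassification. Then $C$ is the sum of these charges plus $\sum_t(1-e_t)$.

Apply Lemma 1 with $A=\{i\}$ just before each test containing $i$. The expected number of tests relevant to $i$, on the event $i\notin X$, is then

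$$\mathbb E\Big[\mathbf 1\{i\in X\}\sum_{k<n_i}\beta^k/r\Big].$$

Applied at termination, the lemma shows that $i$ is a false positive with probability

$$\mathbb E\big[\mathbf 1\{i\in X,\ i\text{ classified positive}\}\,\beta^{n_i}/r\big].$$

Induction on $n$ gives

$$\sum_{k<n}(1+\beta^k/r)+w_{FP}\beta^n/r=w_{FP}/r+\sum_{k<n}\Delta_k .$$

Hence the expected charge of $i$ is $\mathbb E[\mathbf 1\{i\in X\}(v/p+\ell_i)]$, which proves (4). Individual schemes have $e_t=1$, and $I_m$ also has $\ell_i=0$. ∎

**Lemma 3 (Supporting Lemma).** *Suppose that Assumption 1 and (2) hold and that $r<1$. Define*

$$b=\frac{1-r^2}{2r^2},\qquad u=\frac{2b}{1+\beta},\qquad a=\frac{ru}{\beta^{m-1}},\qquad c=\frac{(1+\beta)a}{2},\qquad\eta=\beta(u-b).$$

*Then:*

*(i) $b\le-\Delta_{m-1}$, $\ a\le\Delta_m$, $\ a+\beta b\le\sigma$, and $(1+\beta)a\le\Delta_k$ for $k>m$.*

*(ii) $1-\beta/r^2\ge\max\{0,\,a-\beta b\}$ and $1-\beta^2/r^2\ge2c\ge a\ge c$.*

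*(iii) $2(1-\beta b)r^2+r^3\ge1$.*

*(iv) $a\beta^{m-1}/r=u$, $\ c\beta^{m-1}/r=b$, $\ u+\beta u=2b$, $\ \beta u\le b\le u$, and $\eta\le\min\{\beta b,\,\sigma b,\,b/4\}$.*

*Proof.* Condition (2) implies $\beta^{m-1}>0$, so $a$ is well defined.

(i) The first two inequalities restate (2). They give $a\le\sigma+\beta\Delta_{m-1}\le\sigma-\beta b$. For $k>m$, we have $\Delta_k\ge\sigma+\beta\Delta_m\ge a+\beta a$.

(ii) Since $a\ge rb$, part (i) gives $\sigma\ge b(r+\beta)$. If $r^2<\beta$, then $\sigma>2r^2b=1-r^2>\sigma$, which is impossible. So $1-\beta/r^2\ge0$. Using $1/r^2=1+2b$, we also obtain

$$1-\beta/r^2=\sigma-2\beta b\ge a-\beta b,$$

$$1-\beta^2/r^2=(1+\beta)\sigma-2\beta^2b\ge(1+\beta)(\sigma-\beta b)\ge2c .$$

(iii) Part (i) gives $2rb/(1+\beta)+\beta b\le\sigma$. Multiplying by $2r^2(1+\beta)$ yields

$$(1-r^2)(2r+\beta+\beta^2)\le2r^2(1-\beta^2).$$

Hence $2r(r^2+r-1)\ge\beta(1-r^2)\ge0$. Since $1+r\ge2r$,

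$$r^3+2r^2-1=(1+r)(r^2+r-1)\ge\beta(1-r^2)=2r^2\beta b .$$

(iv) These follow from the definitions and from $\eta=\beta\sigma b/(1+\beta)$. ∎

### A.2 Proof of Theorem 1

**Necessity.** Apply (4) to two subjects. The test of the pair contributes $p^2-q^2=q^2(r^2-1)$.

Under $A_m$, a positive subject has $n_i=m-1$ if its partner is positive, and $n_i=m$ otherwise. Therefore

$$\mathbb E[C]-2v=q^2\big(r^2-1-2r^2\Delta_{m-1}\big).$$

Under $B_m$, a positive subject has $n_i=m$, unless it receives the extra test while its partner is negative, in which case $n_i=m+1$. This has probability $pq\beta^{m-1}$ for the first subject and $pq\beta^m$ for the second. Therefore

$$\mathbb E[C]-2v=q^2\big(r^2-1+\beta^{m-1}(1+\beta)r\Delta_m\big).$$

If (2) fails, one of these two quantities is negative.

**Sufficiency.** Fix a reduced scheme. We must show that (4) is nonnegative. The expression inside the expectation can be negative in a given realization. We will transfer cost between realizations that differ in one subject until every realization has a nonnegative total.

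***Step 1: One pair in each group.*** Fix a history after which a group $S$ with $|S|\ge2$ is tested, and fix the statuses outside $S$. For $A\subseteq S$, let $\mu(A)$ be the joint probability of these events and of $X\cap S=A$. By Lemma 1,

$$\mu(A)\ge r^{|A|}\mu(\emptyset). \tag{5}$$

The corresponding contribution of this test to (4) is

$$\sum_{|A|\ge2}\mu(A)-(|S|-1)\mu(\emptyset). \tag{6}$$

If $r\ge1$, this is nonnegative by (5), and the proof is complete. From now on, let $r<1$ and use the constants of Lemma 3.

In each group of size at least two, call the two lowest-numbered members *designated*. Call a test a *double* if its positive set is exactly its designated pair. Call it *mixed* if its positive set consists of one designated and one undesignated member. For a double $s$, let $K_s$ be the number of earlier tests whose positive set is a nonempty subset of $D_s$.

Let $i,k$ be the designated members of $S$. For each other $l\in S$, inequality (5), Lemma 3(iii), and $\beta b\le1$ give

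$$(1-\beta b)\big[\mu(\{i,l\})+\mu(\{k,l\})\big]+\mu(\{i,k,l\})\ge\mu(\emptyset).$$

So (6) is at least

$$\mu(\{i,k\})-\mu(\emptyset)+\beta b\sum_l\big[\mu(\{i,l\})+\mu(\{k,l\})\big].$$

Express $\mu(\emptyset)$ through $\mu(\{i,k\})$ by Lemma 1, and sum over histories and outside statuses. We obtain $\mathbb E[C]-Nv\ge\mathbb E[Y]$, where

$$Y\equiv\sum_{i\in X}\ell_i+\sum_{\text{doubles }s}\big(1-\beta^{K_s}/r^2\big)+\beta b\cdot\#\{\text{mixed tests}\}.$$

We use the following terms within a realization.

- A *full edge* is a double $t$ with $K_t=0$.
- A *half edge* is a double $t$ with $K_t=1$ for which the earlier test counted by $K_t$ has a one-element positive set. An *edge* of either kind is thus the first test with its positive set.
- A subject $i\in D_t$ *holds* the edge $t$ if $n_i(t)=0$. A full edge has two holders, and a half edge has one.
- A positive subject $i$ is *linked* at test $s$ if $n_i(s)\ge1$ and $i$ is designated in the first test with positive set $\{i\}$.
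- A positive subject $i$ *closes* at its $m$th test with positive set $\{i\}$. If there is no such test and $i$ is classified negative, it closes at termination. Otherwise $i$ is *open*.

***Step 2: Payments.*** In each realization, the following amounts are paid.

- **(P1)** Subject $i$ pays $a$ at each test $s$ with $D_s=\{i\}$ and $n_i(s)\ge m$.
- **(P2)** It pays a further $\beta a$ at such a test if $n_i(s)\ge m+1$.
- **(P3)** A positive subject $i$ pays $a$ at termination if it is classified negative and $n_i\ge1$.
- **(P4)** At a double $s$, each member of $D_s$ pays $c$ if both are linked. If exactly one is linked, that member pays $a$.

By Lemma 3(i), payments (P1) and (P2) of subject $i$ total at most $\sum_{m\le k<n_i}\Delta_k$. They are covered by $\ell_i$ if $i$ is classified positive. If $i$ is classified negative and $n_i\ge1$, they total at most $n_i-1$, so $\ell_i\ge n_i$ also covers (P3). An open subject pays none of (P1)–(P3), and has $\ell_i\ge-\Delta_{m-1}\ge b$.

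Now subtract (P4) from the term $1-\beta^{K_s}/r^2$ of a double, and apply Lemma 3(ii). At a full edge nothing is paid, and the term is $-2b$. At a half edge at most $a$ is paid, leaving at least $-\beta b$. At any other double with $K_s=1$, nothing is paid and the term is nonnegative. If $K_s\ge2$, at most $2c$ is paid and the remainder is nonnegative. Hence

$$Y-\text{payments}\ \ge\ b\,\#\{\text{open}\}+\beta b\,\#\{\text{mixed}\}-2b\,\#\{\text{full edges}\}-\beta b\,\#\{\text{half edges}\}. \tag{7}$$

***Step 3: Receipts.*** For each edge $t$ and each of its holders $i$, write $D_t=\{i,j\}$. The edge receives the following amounts through $i$.

- **(R1)** $a\beta^{n_j(s)}/r$ at each later test $s$ with $D_s=\{i\}$ and $n_i(s)\ge m-1$.
- **(R2)** If $t$ is a half edge, $\beta a\cdot\beta^{n_i(s)}/r$ at each later test $s$ with $D_s=\{j\}$ and $n_j(s)\ge m$.
- **(R3)** $a\beta^{n_j}/r$ at termination, if $i$ is classified negative.
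- **(R4)** At each later double $s$ with $D_s=\{i,k\}$ and $k\ne j$, the amount $c\beta^{n_j(s)}/r$ if $k$ is linked at $s$ under $X\setminus\{j\}$ with the same history, and $a\beta^{n_j(s)}/r$ otherwise.

We claim that

$$\mathbb E[\text{receipts}]\le\mathbb E[\text{payments}]. \tag{8}$$

Consider a receipt of type (R1), (R3), or (R4) when $X=x$. Let $h$ be the history just before $s$, or the complete history for (R3). Replace $x$ by $x\setminus\{j\}$ and keep $h$. Then $t$ becomes the first test with positive set $\{i\}$. So the count of $i$ increases by at least one, and $i$ is linked. Consequently, $i$ makes a payment of type (P1), (P3), or (P4), respectively, at the same moment.

By Lemma 1, this payment times $\mathbb P(X=x\setminus\{j\},h)$ equals the receipt times $\mathbb P(X=x,h)$. No payment is used twice, because it determines $t$ as the first test with positive set $\{i\}$, and then $j$ as the other designated member of $t$.

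For (R2), replace $x$ by $x\setminus\{i\}$. Then $t$ becomes the second test with positive set $\{j\}$, and $j$ makes payment (P2) at $s$. Lemma 1 again equates the weighted amounts, and the payment determines $t$ and $i$. This proves (8).

Let each open subject give a *deposit* $b$ to the last edge it holds, if there is one. The *income* of an edge is the sum of its receipts and deposits. Its *price* is $2b$ for a full edge and $\beta b$ for a half edge. By (7) and (8), it remains to prove that, in every realization,

$$\sum_{\text{edges}}(\text{income}-\text{price})+\beta b\,\#\{\text{mixed}\}\ge0 . \tag{9}$$

***Step 4: The income of an edge.*** We use Lemma 3(iv) throughout. Say that $j$ *overtakes* $i$ if some test $s$ has $D_s=\{j\}$, $n_j(s)=m$, and $n_i(s)\le m-1$. If this does not occur, the count of $j$ is at most $m$ whenever the count of $i$ is at most $m-1$.

*Case I: $t$ is a half edge, $D_t=\{i,j\}$, with holder $i$.* If $j$ overtakes $i$, it does so after $t$, because $n_j(t)=1\le m$. Then (R2) gives at least $\beta u$.

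Suppose that $j$ does not overtake $i$. If $i$ closes, (R1) or (R3) gives at least $a\beta^m/r=\beta u$. If $i$ is open, then $t$ obtains either its deposit or, at the next edge held by $i$, a receipt (R4) of at least $c\beta^m/r=\beta b$. In all cases the income covers the price.

*Case II: $t$ is a full edge and both holders are open.* Each holder provides either its deposit or a receipt (R4) of at least $c\beta^{m-1}/r=b$. The income covers the price.

*Case III: $t$ is a full edge, $D_t=\{i,j\}$, and $j$ closes first* (break a tie arbitrarily). When $j$ closes, (R1) or (R3) gives at least $u$. The income reaches $u+\beta u=2b$ in each of the following situations:

- $j$ overtakes $i$, which gives another receipt (R1) of at least $u$;
- $j$ does not overtake $i$ and $i$ closes, which gives at least $\beta u$;
- $i$ is open and $t$ is the last edge it holds, which gives the deposit $b\ge\beta u$.

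In the remaining situation, $i$ is open, $j$ does not overtake $i$, and $i$ holds a later edge. Let $s$ be the next such edge, and write $D_s=\{i,k\}$, where $k\ne j$. At $s$, (R4) gives at least $\beta b$. The income is therefore at least $u+\beta b=2b-\eta$.

Thus every full edge has income at least $2b-\eta$. Note that this bound uses receipts (R4) only through open holders.

***Step 5: Covering the deficits.*** Call an edge *short* if its income is below its price. A short edge $t$ is in the remaining situation of Case III, whose notation $i,j,k,s$ we keep. Its deficit is at most $\eta$, and it has three properties.

(a) No double after $t$ has positive set $\{j,l\}$ with $l\ne i$. Otherwise, since $i$ is open, (R4) through $j$ would add at least $b\ge\eta$. In particular, $t$ is the last edge whose positive set contains $j$, so $j$ determines $t$.

(b) The edge $s$ is the last one held by $i$. Otherwise another receipt (R4) would add at least $\beta b\ge\eta$.

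(c) Subject $k$ is linked at $s$ under $X\setminus\{j\}$. Otherwise the receipt at $s$ would be at least $\beta u$.

First suppose that $s$ is a half edge. By (b), it has the deposit of $i$, so its income exceeds its price by at least $\sigma b\ge\eta$. Charge the deficit of $t$ to $s$. A half edge is charged at most once, since it determines its holder $i$ and the preceding edge held by $i$.

Now suppose that $s$ is a full edge, so that $n_k(s)=0$. By (c), the first test $t'$ with positive set $\{k\}$ under $X\setminus\{j\}$ precedes $s$, and $k$ is designated in it. Since $n_k(s)=0$, this is the first test with positive set $\{j,k\}$ under $X$. There are two possibilities.

- *Subject $j$ is not designated in $t'$.* Then $t'$ is mixed and contributes $\beta b\ge\eta$ to (9). Charge the deficit to $t'$. It is charged at most once, because it determines its undesignated positive member $j$, and hence $t$.

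- *Subject $j$ is designated in $t'$.* Then $t'$ is a double, and it precedes $t$ by (a). Since $n_j(t)=n_k(s)=0$, it is a full edge. At $t$, it obtains a receipt (R4) through $j$ of at least $c/r\ge b$, because $n_k(t)=0$. As $j$ is not open, Step 4 did not count this receipt. So the income of $t'$ exceeds its price by at least $b-\eta\ge2\eta$. Charge the deficit to $t'$. By (a), it is charged at most once for each of its two holders.

All deficits are covered. This proves (9), and hence the theorem. ∎

### A.3 Proof of Theorem 2

*Case I: $Se=1$.* For large $\lambda$, we have $\Delta_0<0$, and $\Delta_k\to1$ as $k\to\infty$. Also $v\le\min_k(k+q\lambda\beta^k)=O(\log\lambda)$. So Assumption 1 holds.

If $\beta=0$, then $m=1$, $\Delta_1=1$, and $-\Delta_0\to\infty$. Condition (2) becomes $1-r^2\le r$.

If $\beta>0$, then $\Delta_m\ge0$ gives $\beta^m\le r/(\sigma\lambda-1)$. The right side of (2) is therefore nonnegative and tends to zero. For large $\lambda$, (2) holds exactly when $r\ge1$.

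*Case II: $Se<1$.* Let $V(\pi)$ be the minimum expected cost for one subject who is positive with probability $\pi$. By the classical theory of sequential tests [3], it is attained by a rule that depends only on the current posterior $\pi$ and stops only when $V(\pi)=\lambda\min\{\pi,1-\pi\}$. The best individual scheme costs $NV(p)$, since tests on other subjects supply only independent randomization.

By Hoeffding's inequality, a fixed number $O(\log\lambda)$ of repeated tests makes both error probabilities at most $1/\lambda$. This fixed-sample rule costs at most some $G=O(\log\lambda)$ under either status. Hence $V\le G$.

A negative outcome multiplies the posterior odds by $\rho=(1-Se)/Sp\in(0,1)$. Let $k$ be the least nonnegative integer with $r\rho^k\le\lambda^{-1/2}$. After $0,1,\dots,k$ initial negative outcomes, the cost of stopping is at least a constant times $\sqrt\lambda$. For large $\lambda$ this exceeds $G$, so the optimal rule continues.

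Run that rule on two subjects. With positive probability, both start with $k$ negative outcomes. On this event, replace their next two tests by one test of the pair, and report its outcome to both copies of the rule. This saves one test. Conditionally on the event, each subject is positive with probability at most $\lambda^{-1/2}$.

Given the two statuses, the outcome reported for a subject has its usual law unless that subject is negative and its partner is positive. If $Sp<1$, the posterior used by the rule after either outcome is at most $1/2$ for large $\lambda$. The remaining expected cost for a negative subject is then at most $2G$. The conditional expected cost therefore changes by at most $-1+4G\lambda^{-1/2}$.

If $Sp=1$, proceed in the same way after a negative outcome, and apply the fixed-sample rule to both subjects after a positive one. A positive outcome has probability at most $2\lambda^{-1/2}$, so the change is at most $-1+8G\lambda^{-1/2}$. In both cases the change is negative for large $\lambda$. ∎

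### A.4 Proof of Theorem 3

**Part (i).** First consider an auxiliary test with sensitivity $1$ and specificity $1-\beta$. Set

$$\gamma=\max\Big\{0,\frac{1-r^2}{2r^2}\Big\},\qquad w_{FP}=\frac{1+r+r\gamma}{\sigma},\qquad v=1+q\beta w_{FP},\qquad w_{FN}=\frac vp .$$

Then $\Delta_0=-\gamma$, $\Delta_1=\sigma-\beta\gamma$, and $v=qw_{FP}+p\Delta_0$. For $r<1$,

$$2r\big[(1+\beta)r\Delta_1-(1-r^2)\big]=F(r,\beta)\ge0 .$$

Hence Assumption 1 and (2) hold with $m=1$. They also hold for $r\ge1$, where $\gamma=0$.

Any scheme for the original test can be simulated with the auxiliary one. When the scheme requests a test, report a negative outcome without testing with probability $1-Se$, and otherwise perform the auxiliary test. The reported outcome is positive with probability $Se$ if the group contains a positive subject, and with probability $Se\,\beta=1-Sp$ otherwise. The classifications therefore have the same joint law with $X$, while the expected number of tests performed is $Se\,\mathbb E[T]$. By Theorem 1,

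$$Se\,\mathbb E[T]+w_{FP}\mathbb E[FP]+w_{FN}\mathbb E[FN]\ge Nv .$$

If the two accuracy conditions in (1) hold, it follows that

$$Se\,\mathbb E[T]\ge Nv-N\,Se\,(v-1)-N(1-Se)v=N\,Se .$$

Thus $\mathbb E[T]\ge N$.

**Part (ii).** Neither $A_1$ nor $B_1$ produces false negatives. Individual testing of a pair has $2q\beta$ expected false positives. Enumerating the outcomes gives

$$\begin{aligned}A_1:&\quad\mathbb E[T]=1,&&\mathbb E[FP]=2q\beta+2q^2r\sigma,\\ B_1:&\quad\mathbb E[T]=2+p-\sigma q^2+\beta pq+\beta^2q^2,&&\mathbb E[FP]=2q\beta-q^2\beta(1+\beta)\sigma .\end{aligned} \tag{10}$$

Use $A_1$ with probability $\theta=\beta(1+\beta)/(2r+\beta+\beta^2)$, and $B_1$ otherwise. Then $\mathbb E[FP]=2q\beta$, and

$$\mathbb E[T]=2+\frac{q^2F(r,\beta)}{2r+\beta+\beta^2}<2 .$$

If $N$ is odd, test the remaining subject once. ∎

### A.5 Proof of Corollary 1

(i) A diluted test can be simulated with at most one undiluted test. Perform the undiluted test with probability $(Se(n)+Sp-1)/(Se+Sp-1)$. Otherwise report a positive outcome with probability $1-Sp$. Theorem 3(i) then applies.

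(ii) Necessity is Theorem 3(i) at $p_2$. For sufficiency, fix $\theta$ at its value for $p_2$. By (10), the excess of false positives is $q^2\sigma[2r\theta-(1-\theta)\beta(1+\beta)]$, which is nonpositive for $p\le p_2$. The expected number of tests of $B_1$ has derivative $\sigma(1+2q+2\beta q)>0$ in $p$. So the mixture uses fewer than two expected tests for all $p\le p_2$. ∎

### A.6 Proof of Theorem 4

**Part (i).** If $p>(3-\sqrt5)/2$, apply Theorem 3(i) and the continuity of $p^*$.

If $p<(3-\sqrt5)/2$, then $q^2>p$. Fix $M$ with $M(q^2-p)>1$. On a block of $M$ pairs, use the following scheme, and test all other subjects once. Its second phase uses the idea of regrouping negatives for quality control [5].

1. Apply $B_1$ to each pair. Provisionally classify a subject as negative exactly when it was in a group with a negative outcome.
2. Test all provisional negatives together, if there are any.
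3. If that test is positive, reclassify every subject in the block by the majority of three new individual tests. Otherwise keep the provisional classifications.

With no erroneous outcomes, the expected number of tests is at most $M(2+p-q^2)+1<2M$. The number of tests is bounded, so the strict inequality persists for small $\delta=1-Se$. Two or more erroneous outcomes occur with probability $O(\delta^2)$, where the constant depends on $M$ and $L$.

Suppose exactly one outcome is erroneous. A false negative outcome in phase 1 triggers phase 3, which corrects all classifications. An error after phase 1 causes no misclassification. A false positive outcome in phase 1 causes one false positive classification and no false negatives. An error-free run of $B_1$ makes $q^2+2pq$ tests on groups with no positive member, in expectation. For the block, therefore,

$$\mathbb E[FN]=O(\delta^2),\qquad\mathbb E[FP]\le M(q^2+2pq)(1-Sp)+O(\delta^2).$$

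Since $q^2+2pq<2q$ and $1-Sp\ge\delta/L$, all conditions in (1) hold for small $\delta$.

**Part (ii).** If $3q^3>1$, use the same construction on $M$ triples, with Dorfman testing in phase 1 and $M(3q^3-1)>1$. It saves tests for small $\delta$ and has $\mathbb E[FN]=O(\delta^2)$. Every positive classification is supported by a positive individual test, so $FP=0$.

Conversely, let $q\le3^{-1/3}$, so that $nq^n\le1$ for every integer $n\ge1$. Consider a scheme with $\mathbb E[FP]=0$ and $\mathbb E[FN]\le Np(1-Se)$. Almost surely, it classifies $i$ as positive only after a positive test of $\{i\}$. Indeed, since $0<Se<1$, any history without such a test has positive probability when $i$ is the only negative subject.

Simulate the scheme as in Section A.4. The auxiliary test is now perfect. Delete from each performed test the subjects cleared by earlier performed tests, and omit empty groups. The number $T'$ of tests performed satisfies $\mathbb E[T']\le Se\,\mathbb E[T]$. Let $Z$ be the number of positive subjects that are tested alone. Then $\mathbb E[Z]\ge Np\,Se$.

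Every subject $i$ counted by $Z$ has a first test with positive set $\{i\}$. Condition on the randomization and apply Lemma 1 with $\beta=0$; its proof does not require a bounded number of tests. This gives

$$\mathbb E[Z]\le\mathbb E\sum_t\sum_{i\in S_t}\mathbf 1\{D_t=\{i\},\ n_i(t)=0\}=r\,\mathbb E\sum_t|S_t|\,\mathbf 1\{D_t=\emptyset\}.$$

By (5), the conditional probability of $D_t=\emptyset$ given the preceding history is at most $(1+r)^{-|S_t|}=q^{|S_t|}$. So each test of two or more subjects contributes at most $1$, in conditional expectation, to the last sum. A negative individual test contributes $1$. Positive individual tests contribute $0$, and there are at least $Z$ of them.

Hence $\mathbb E[Z]\le r\,\mathbb E[T'-Z]$, that is, $\mathbb E[Z]\le p\,\mathbb E[T']$. We conclude that

$$Np\,Se\le\mathbb E[Z]\le p\,Se\,\mathbb E[T],$$

and so $\mathbb E[T]\ge N$. ∎
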